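\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bar{x}}
\newcommand{\bv}{\bar{v}}
\newcommand{\bl}{\bar{\lambda}}
\newcommand{\bq}{\bar{q}}
\newcommand{\fb}{\bar{f}}

\title{A Short Proof of the Monotonicity Characterization of Parametric Prox-Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parametric prox-regularity asks that a family of functions be supported from below by quadratics of a common curvature. Hare and Planiden \cite{HP} characterized it by monotonicity of a localized subdifferential, and by single-valuedness of a localized resolvent. This note gives a short, self-contained proof of their theorem. The difficult implication is reduced to comparing the function with a quadratic on one fixed sphere. No value function, proximal mapping or subdifferential calculus is used.

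One inequality in the original statement is false as printed, and we correct it. The same comparison shows that the monotonicity constant is itself a prox-regularity constant. An example shows that the theorem does not carry over unchanged to Hilbert space.
\end{abstract}

\section{Introduction}

A proper, lower semicontinuous function on $\R^n$ is convex exactly when its subdifferential is monotone. Prox-regular functions obey a local version of this principle. Roughly speaking, $f$ is prox-regular at $\bx$ for $\bv$ if there is $r\geq0$ such that
$$f(y)\geq f(x)+\langle v,y-x\rangle-\frac r2|y-x|^2$$
for all $y$ near $\bx$ and all $v\in\partial f(x)$ with $(x,f(x),v)$ near $(\bx,f(\bx),\bv)$. Poliquin and Rockafellar \cite[Theorem 3.2]{PR} proved that, at a proximal subgradient, this amounts to monotonicity of $T+rI$ for some $r$ and some $f$-attentive localization $T$ of $\partial f$. Bernard and Thibault developed the Hilbert space theory, including uniform versions \cite{BT1,BT2}, and Rockafellar sharpened the equivalence in his work on variational convexity \cite{R}.

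Parametrically prox-regular (para-prox-regular) functions were introduced by Levy, Poliquin and Rockafellar \cite{LPR} to study stability of minimizers; see also \cite{HPol}. Their monotonicity characterization is the main theorem of Hare and Planiden \cite[Theorem 4.3]{HP}, who credit one implication to Levy \cite{L}. Our purpose is to simplify its proof.

We keep the strategy of \cite{PR}: minimize the difference between $f$ and the proposed quadratic minorant, and use single-valuedness to identify the minimizer with $x$. The work lies in showing that the minimizer belongs to the region where single-valuedness is assumed. In \cite{HP} this is done by normalizing $f$, introducing a value function and its argmin mapping, proving the former concave and hence continuous, and passing through a chain of estimates. The shortest proof we know without a parameter \cite[Theorem 13.36]{RW} relies on continuity properties of Moreau envelopes and proximal mappings.

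No continuity of minimizers or of minimum values is needed. It is enough to keep the minimizer off the boundary of one fixed ball. On that boundary $f$ lies strictly above the reference quadratic, and a strict inequality on a compact set survives small changes in both the quadratic and the parameter. This device is familiar from stability proofs for viscosity solutions \cite{CEL}. With it, the theorem follows from Fermat's rule and the existence of minimizers on compact sets.

Section \ref{sec:prelim} fixes the definitions. Section \ref{sec:ex} explains the corrections that the statements in \cite{HP} require. Section \ref{sec:mono} proves the theorem, and then a corollary that preserves the constant $r$. Section \ref{sec:adv} gives the Hilbert space counterexample, and Section \ref{sec:open} records two questions.

\section{Preliminaries}\label{sec:prelim}

Our terminology is that of \cite{RW}.

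\begin{df}
Let $g:\R^n\to\R\cup\{\infty\}$ be finite at $x$. A vector $v$ is
\begin{itemize}
\item[a)] a \textbf{regular subgradient} of $g$ at $x$ if $g(y)\geq g(x)+\langle v,y-x\rangle+o(|y-x|)$;
\item[b)] a \textbf{proximal subgradient} of $g$ at $x$ if, for $y$ near $x$, the error term in a) can be taken to be $-\frac s2|y-x|^2$ for some $s>0$;
\item[c)] a \textbf{subgradient} of $g$ at $x$, written $v\in\partial g(x)$, if it is a limit of regular subgradients at points $x_k\to x$ with $g(x_k)\to g(x)$.
\end{itemize}
\end{df}

Part a) immediately gives \emph{Fermat's rule}: if $q$ is differentiable and $g-q$ has a finite local minimum at $y$, then $\nabla q(y)\in\partial g(y)$.

From now on $f:\R^n\times\R^m\to\R\cup\{\infty\}$ is finite at $(\bx,\bl)$, and $\bv\in\R^n$. We write $\fb:=f(\bx,\bl)$, and $\partial_xf(x,\lambda)$ for the set of subgradients of $f(\cdot,\lambda)$ at $x$. Once a radius $\rho>0$ has been chosen, $B$ and $\Lambda$ denote the closed balls of radius $\rho$ about $\bx$ and $\bl$, and $S$ denotes the boundary of $B$.

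\begin{df}\cite[Definition 1.33]{RW}
The function $f$ is \textbf{locally lower semicontinuous} (locally lsc) at $(\bx,\bl)$ if there are $\epsilon_0>0$ and a closed ball about $(\bx,\bl)$ whose intersection with $\{f\leq\alpha\}$ is closed for every $\alpha\leq\fb+\epsilon_0$.
\end{df}

For $0<\epsilon\leq\epsilon_0$ the truncation $\min\{f,\fb+\epsilon\}$ is then lsc on that ball, and it equals $\fb$ at the center. Hence, for each such $\epsilon$ and all sufficiently small $\rho$,
\begin{equation}\label{eq:lsc}
F:=\min\{f,\fb+\epsilon\}\ \mbox{ is lsc and exceeds }\fb-\epsilon\mbox{ on }B\times\Lambda.
\end{equation}

Call a triple $(x,\lambda,v)$ \emph{$\epsilon$-close} if $v\in\partial_xf(x,\lambda)$ and each of
$$|x-\bx|,\qquad|\lambda-\bl|,\qquad|v-\bv|,\qquad|f(x,\lambda)-\fb|$$
is less than $\epsilon$.

\begin{df}\cite[Definition 2.1]{LPR}
The function $f$ is \textbf{para-prox-regular} at $(\bx,\bl)$ for $\bv$, with parameters $\epsilon>0$ and $r\geq0$, if it is locally lsc at $(\bx,\bl)$, $\bv\in\partial_xf(\bx,\bl)$, and
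\begin{equation}\label{eq:para}
f(y,\lambda)\geq f(x,\lambda)+\langle v,y-x\rangle-\frac r2|y-x|^2
\end{equation}
whenever $|y-\bx|<\epsilon$ and $(x,\lambda,v)$ is $\epsilon$-close.
\end{df}

\section{Examples}\label{sec:ex}

Condition c) of \cite[Theorem 4.3]{HP} is printed with the requirement that
\begin{equation}\label{eq:printed}
f(x,\lambda)>\fb+\langle\bv,x-\bx\rangle-\frac r2|x-\bx|^2
\end{equation}
for all $(x,\lambda)$ near $(\bx,\bl)$. No function satisfies this at $(\bx,\bl)$ itself, so $x\neq\bx$ must be intended. Our first example shows that $\lambda$ must be restricted too.

\begin{ex}\label{ex:linear}
The function $f(x,\lambda):=\lambda x$ on $\R\times\R$ is para-prox-regular at $(0,0)$ for $0$. For every $r>0$, inequality \eqref{eq:printed} fails at points with $x\neq0$ arbitrarily near $(0,0)$.
\end{ex}
\noindent\textbf{Proof:} Since $f$ is linear in $x$, \eqref{eq:para} holds with $r=0$. For $r>0$ and $x\neq0$ we have $f(x,-rx)=-rx^2<-\frac r2x^2$.\qed\medskip

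The example persists if $>$ is relaxed to $\geq$, or if $\fb$ is replaced by $f(\bx,\lambda)$. We therefore impose \eqref{eq:printed} only for $\lambda=\bl$ and $x\neq\bx$. This weakens condition c), and so it strengthens the difficult implication c)$\Rightarrow$a).

The second example concerns \cite[Corollary 4.4]{HP}, where one $\epsilon$ serves for both monotonicity and para-prox-regularity. In general $\epsilon$ has to shrink.

\begin{ex}\label{ex:step}
On $\R\times\R$, let $f(x,\lambda):=0$ for $x<\frac12$ and $f(x,\lambda):=-1$ otherwise, and let $\bx=\bl=\bv=0$. Every $1$-close triple has $v=0$, yet \eqref{eq:para} fails with $\epsilon=r=1$.
\end{ex}
\noindent\textbf{Proof:} The condition $|f(x,\lambda)|<1$ forces $x<\frac12$, and hence $v=0$. At $x=0$ and $y=\frac12$, \eqref{eq:para} reads $-1\geq-\frac18$.\qed

\section{Monotonicity}\label{sec:mono}

We first recall the localization that appears in the theorem.

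\begin{df}\cite[Definition 4.1]{HP}
For $|\lambda-\bl|<\epsilon$, the \textbf{$f$-attentive $\epsilon$-localization} of $\partial_xf$ around $(\bx,\bl,\bv)$ is
$$T_\lambda(x):=\{v:(x,\lambda,v)\mbox{ is $\epsilon$-close}\}.$$
\end{df}

The following lemma is the comparison described in the introduction.

\begin{lem}\label{lem:sphere}
Let $\epsilon$ and $\rho$ satisfy \eqref{eq:lsc}. Let $\bq$ be a continuous function with $\bq<\fb+\epsilon$ on $B$ and $\bq<f(\cdot,\bl)$ on $S$. Then there is $\delta>0$ with the following property. If $|\lambda-\bl|<\delta$ and $q:\R^n\to\R$ is differentiable with $q\leq\bq+\delta$ on $B$, then either $f(\cdot,\lambda)\geq q$ on $B$, or some $y\in B$ satisfies
\begin{equation}\label{eq:alt}
f(y,\lambda)<q(y),\qquad|f(y,\lambda)-\fb|<\epsilon,\qquad\nabla q(y)\in\partial_xf(y,\lambda).
\end{equation}
\end{lem}
\noindent\textbf{Proof:} The lsc function $F-\bq$ has a positive minimum on the compact set $S\times\{\bl\}$, so it exceeds half that minimum on a neighborhood of this set in $B\times\Lambda$. Hence a small $\delta\in(0,\rho)$ satisfies
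$$F(\cdot,\lambda)>\bq+\delta\ \mbox{ on $S$ whenever }|\lambda-\bl|<\delta,\qquad\bq+\delta\leq\fb+\epsilon\ \mbox{ on }B.$$
Given $\lambda$ and $q$, let $y$ minimize the lsc function $F(\cdot,\lambda)-q$ over $B$. If the minimum is nonnegative, then $f(\cdot,\lambda)\geq F(\cdot,\lambda)\geq q$ on $B$. Otherwise
$$\fb-\epsilon<F(y,\lambda)<q(y)\leq\bq(y)+\delta\leq\fb+\epsilon,$$
so $y\notin S$ and $f(y,\lambda)=F(y,\lambda)$. Since $f\geq F$, the interior point $y$ also minimizes $f(\cdot,\lambda)-q$ over $B$. Fermat's rule completes \eqref{eq:alt}.\qed\medskip

Here is the theorem of Hare and Planiden, with the correction from Section \ref{sec:ex}.

\begin{thm}\label{thm:main}
Let $f$ be locally lsc at $(\bx,\bl)$. The following conditions are equivalent.
\begin{itemize}
\item[a)] $f$ is para-prox-regular at $(\bx,\bl)$ for $\bv$.
\item[b)] $\bv$ is a proximal subgradient of $f(\cdot,\bl)$ at $\bx$, and for some $\epsilon,r>0$ the mappings $T_\lambda+rI$, $|\lambda-\bl|<\epsilon$, are monotone. In other words,
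\begin{equation}\label{eq:mono}
\langle v_1-v_0,x_1-x_0\rangle\geq-r|x_1-x_0|^2
\end{equation}
for all $\epsilon$-close triples $(x_0,\lambda,v_0)$ and $(x_1,\lambda,v_1)$.
\item[c)] For some $\epsilon,r>0$ we have
\begin{equation}\label{eq:strict}
f(y,\bl)>\fb+\langle\bv,y-\bx\rangle-\frac r2|y-\bx|^2\quad\mbox{when }0<|y-\bx|<\epsilon,
\end{equation}
and $(\partial_xf+rI)^{-1}$ is single-valued near $\bar z:=\bv+r\bx$ in the following sense: if $|z-\bar z|<\epsilon$ and $|\lambda-\bl|<\epsilon$, then at most one $x$ satisfies
\begin{equation}\label{eq:single}
z-rx\in\partial_xf(x,\lambda),\qquad|x-\bx|<\epsilon,\qquad|f(x,\lambda)-\fb|<\epsilon.
\end{equation}
\end{itemize}
\end{thm}
\noindent\textbf{Proof:}\\
a)$\Rightarrow$b): We may take $r>0$. Inequality \eqref{eq:para} for the triple $(\bx,\bl,\bv)$ says that $\bv$ is a proximal subgradient. Writing \eqref{eq:para} for $(x_i,\lambda,v_i)$ with $y=x_{1-i}$, and adding over $i\in\{0,1\}$, gives \eqref{eq:mono}.\medskip

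\noindent b)$\Rightarrow$c): Let b) hold with $\epsilon'$ and $r'$. Take $r$ larger than both $r'$ and the constant $s$ in the proximal subgradient inequality. Then \eqref{eq:strict} holds for some positive $\epsilon\leq\epsilon'/(1+r)$. Let $z$ and $\lambda$ be as in c), suppose that $x_0$ and $x_1$ satisfy \eqref{eq:single}, and put $v_i:=z-rx_i$. Since
$$|v_i-\bv|\leq|z-\bar z|+r|x_i-\bx|<\epsilon',$$
the triples $(x_i,\lambda,v_i)$ are $\epsilon'$-close. So b) gives $-r|x_1-x_0|^2\geq-r'|x_1-x_0|^2$, which forces $x_0=x_1$.\medskip

\noindent c)$\Rightarrow$a): By \eqref{eq:strict}, $\bv\in\partial_xf(\bx,\bl)$. Condition c) persists when $\epsilon$ decreases, so we may assume $\epsilon\leq\epsilon_0$. Choose $\rho\in(0,\epsilon)$ such that \eqref{eq:lsc} holds and $|\bv|\rho<\epsilon$. The quadratic
\begin{equation}\label{eq:qbar}
\bq(y):=\fb+\langle\bv,y-\bx\rangle-\frac r2|y-\bx|^2
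\end{equation}
is below $\fb+\epsilon$ on $B$, and below $f(\cdot,\bl)$ on $S$ by \eqref{eq:strict}. Let $\delta$ be given by Lemma \ref{lem:sphere}. To an $\eta$-close triple $(x,\lambda,v)$ associate the quadratic
\begin{equation}\label{eq:q}
q(y):=f(x,\lambda)+\langle v,y-x\rangle-\frac r2|y-x|^2.
\end{equation}
Its coefficients differ from those of $\bq$ by $O(\eta)$. We can therefore fix a positive $\eta\leq\min\{\delta,\rho,\epsilon/(1+r)\}$ such that $q\leq\bq+\delta$ on $B$ for every $\eta$-close triple.

Take such a triple and set $z:=v+rx$, so that $|z-\bar z|<\epsilon$ and $\nabla q(y)=z-ry$. If some $y\in B$ satisfied \eqref{eq:alt}, then both $x$ and $y$ would satisfy \eqref{eq:single}, and so $y=x$. This is impossible, because $f(x,\lambda)=q(x)$ while $f(y,\lambda)<q(y)$. Hence $f(\cdot,\lambda)\geq q$ on $B$, and a) holds with parameters $\eta$ and $r$.\qed\medskip

The proof in \cite{HP} uses the proximal subgradient condition in b) as a lower bound valid for all $\lambda$ near $\bl$. Under that stronger reading, a)$\Rightarrow$b) is false by Example \ref{ex:linear}. The other two implications are still covered above, since the same choice of $r$ then gives \eqref{eq:printed} for all nearby $(x,\lambda)$ with $x\neq\bx$.

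Passing from b) to a) through c) increases $r$. A second use of Lemma \ref{lem:sphere} avoids this loss, and requires only that $\bv$ be a regular subgradient. The result contains \cite[Corollary 4.4]{HP}, once the missing minus sign there is restored and $\epsilon$ is allowed to shrink (Example \ref{ex:step}). Without a parameter it is due to Rockafellar; see \cite{R} for $r=0$ and the statement in \cite[Theorem 2.7]{G} for general $r$. The convex penalty in the proof is akin to the barrier functions of Ivanov and Zlateva \cite{IZ}.

\begin{cor}\label{cor:same}
Let $f$ be locally lsc at $(\bx,\bl)$, and fix $r\geq0$. Then $f$ is para-prox-regular at $(\bx,\bl)$ for $\bv$ with this $r$ if and only if $\bv$ is a regular subgradient of $f(\cdot,\bl)$ at $\bx$ and, for some $\epsilon>0$, \eqref{eq:mono} holds for all $\epsilon$-close triples $(x_0,\lambda,v_0)$ and $(x_1,\lambda,v_1)$.
\end{cor}
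\noindent\textbf{Proof:} Necessity follows as in a)$\Rightarrow$b). For sufficiency, assume $\epsilon\leq\epsilon_0$. Choose $\rho$ so small that \eqref{eq:lsc} holds, $|\bv|\rho<\epsilon$, $2(r+1)\rho<\epsilon/3$, and
$$f(y,\bl)>\fb+\langle\bv,y-\bx\rangle-\frac{\epsilon\rho}{12}\quad\mbox{for }y\in S.$$
The last requirement can be met because $\bv$ is a regular subgradient. Define
$$p(y):=\frac{\epsilon}{3\rho}\Big(\max\Big\{|y-\bx|-\frac\rho2,\,0\Big\}\Big)^2.$$
This function is convex and differentiable, equals $\epsilon\rho/12$ on $S$, and has $|\nabla p|\leq\epsilon/3$ on $B$. With $\bq$ as in \eqref{eq:qbar}, Lemma \ref{lem:sphere} applies to $\bq-p$ and provides $\delta$. As before, fix a positive $\eta\leq\min\{\delta,\rho/2\}$ such that the quadratic \eqref{eq:q} satisfies $q\leq\bq+\delta$ on $B$ for every $\eta$-close triple $(x,\lambda,v)$. For such a triple and $t\in(0,1)$, put
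$$q_t(y):=q(y)-p(y)-\frac t2|y-x|^2.$$
Then $q_t\leq\bq-p+\delta$ on $B$, and $q_t(x)=f(x,\lambda)$ because $p(x)=0$.

Suppose that $y\in B$ satisfies \eqref{eq:alt} for $q_t$. Then $y\neq x$, and the vector
$$w:=\nabla q_t(y)=v-(r+t)(y-x)-\nabla p(y)$$
has $|w-\bv|<\eta+2(r+1)\rho+\epsilon/3<\epsilon$. Thus $(y,\lambda,w)$ is $\epsilon$-close. By convexity, $\langle\nabla p(y),y-x\rangle\geq p(y)-p(x)\geq0$, so
$$\langle w-v,y-x\rangle\leq-(r+t)|y-x|^2,$$
contradicting \eqref{eq:mono}. Hence $f(\cdot,\lambda)\geq q_t$ on $B$. Letting $t\searrow0$ gives \eqref{eq:para} for $|y-\bx|<\eta$, where $p$ vanishes.\qed

\section{An Advanced Example}\label{sec:adv}

Finite dimensionality entered only through compactness in Lemma \ref{lem:sphere}. It cannot simply be dropped.

\begin{ex}\label{ex:hilbert}
Let $e_1,e_2,\ldots$ be the standard basis of $\ell^2$, and define $f:\ell^2\times\R\to\R$ by
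$$f(x,\lambda):=\begin{cases}\min\{0,\langle x,e_k\rangle\},&\lambda=1/k,\ k=1,2,\ldots,\\0,&\mbox{otherwise.}\end{cases}$$
Then $f$ is lsc in the norm topology. With $\bx=\bv=0$ and $\bl=0$, it satisfies conditions b) and c) of Theorem \ref{thm:main}, but not condition a).
\end{ex}
\noindent\textbf{Proof:} Where $\lambda\neq0$, $f$ is lsc because the points $1/k$ are isolated and each $f(\cdot,1/k)$ is continuous and nonpositive. Where $\lambda=0$, it is continuous, since $\langle x_j,e_{k_j}\rangle\to0$ whenever $x_j\to x$ and $k_j\to\infty$.

The only subgradients of $f(\cdot,1/k)$ are $0$ and $e_k$, so every $1$-close triple has $v=0$. Together with $f(\cdot,0)\equiv0$, this gives b), and c) follows as in Theorem \ref{thm:main}.

Finally, $0\in\partial_xf(0,1/k)$, as the limit of the gradients at $te_k$ when $t\searrow0$. For any $\epsilon>0$, the triple $(0,1/k,0)$ is therefore $\epsilon$-close when $k$ is large. For any $r\geq0$ and all small $t>0$, we have $f(-te_k,1/k)=-t<-\frac r2t^2$. So \eqref{eq:para} fails.\qed

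\section{Open Questions}\label{sec:open}

We leave two questions. In view of Example \ref{ex:hilbert}, what is the weakest assumption on the dependence on $\lambda$ under which Theorem \ref{thm:main} holds in Hilbert space? And since our $\delta$ comes from compactness, what is the best radius $\eta$ in Corollary \ref{cor:same} when a modulus of continuity in $\lambda$ is prescribed?

\end{document}
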